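# Centroid-Based Clustering Terminates Only When It Minimizes a Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A `kmeans` type algorithm has two ingredients: a divergence that assigns points to centers, and a rule that computes the center of a cluster. It must stop if both steps decrease a common objective. We prove the converse for smooth, nondegenerate divergences and center rules in every dimension $d\ge 2$. If the algorithm stops on every finite data set, then there is a loss function that ranks centers exactly as the divergence does, and the center rule returns the unique global minimizer of its sum over the cluster. The loss is unique up to scale. No objective, estimating equation or linear structure is assumed. Every other such algorithm cycles forever on an open set of inputs. Bregman clustering is the case in which the center rule is the arithmetic mean. The theorem fails in dimension one.

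**Keywords:** clustering, Bregman divergences, iterative relocation, M-estimators, influence functions

## 1. Introduction

Many partitional clustering methods alternate between sending each point to its nearest center and recomputing the centers. A designer must choose what "nearest" means and what "center" means. The standard way to make these choices compatible is to derive both from one loss function, so that each step lowers the total loss (Selim and Ismail, 1984).

Banerjee, Merugu, Dhillon and Ghosh (2005) asked which distortion functions allow this when the center is the arithmetic mean. They showed that every Bregman divergence does. They also observed that no other distortion does, since the mean minimizes no other expected distortion (Banerjee, Guo and Wang, 2005). This converse fixes the center rule, and it takes the objective to be the total distortion. It therefore describes the reach of one convergence proof, and leaves open which algorithms converge.

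The distinction matters because the two steps are often chosen separately. In hyperbolic space, one may assign points by squared geodesic distance and use the Einstein midpoint as the center. This center does not minimize the squared distance $\rho^2$, yet the algorithm stops, because both steps decrease $\sum\cosh\rho$. Other combinations fail. Take the Manhattan distance, the arithmetic mean, and seven points: the origin and the coordinate permutations of $\pm(1,1,-5)$. From the centers $\frac34(1,1,1)$ and $-(1,1,1)$, the origin alternates between the two triples forever.

This raises a question about the whole family of methods: *for which pairs of a divergence and a center rule does iterative relocation always stop?* Under the regularity conditions of Section 2, we show that *it always stops if and only if it is alternating minimization of an additive loss*.

### 1.1 Contributions

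1. We characterize termination when both the divergence and the center rule are arbitrary (Theorem 1, Section 3). In particular, termination forces the center rule to be an M-estimator.
2. We give a general method for constructing finite data sets on which a relocation scheme cycles without ties (Section 4).
3. We recover the loss from the algorithm by an explicit integral, and show that centers minimize it globally (Section 5).
4. We obtain Bregman clustering as a special case, show that some natural schemes for histograms and covariance matrices cycle, and show that $d\ge2$ is necessary (Section 6).

Throughout, smooth means $C^\infty$, and $\delta_x$ is the unit mass at $x$. For a function of two points, $\nabla$ is the gradient in the second argument and $\nabla_x$ is the gradient in the first.

## 2. Preliminaries

Data and centers lie in a space $\mathcal S$ diffeomorphic to $\mathbb R^d$, such as an open convex set. The definitions below are invariant under diffeomorphisms, so in proving Theorem 1 we take $\mathcal S=\mathbb R^d$.

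**Definition 1** A *divergence* is a smooth function $F:\mathcal S\times\mathcal S\to[0,\infty)$ with the following properties.

- **(F1)** $F(x,y)=0$ if and only if $x=y$, and the Hessian $H(y)$ of $F(y,\cdot)$ at $y$ is positive definite.
- **(F2)** $\nabla F(x,y)\neq0$ for $y\ne x$, and every *ball* $B(x,a)=\{y:F(x,y)\le F(x,a)\}$ is compact.
- **(F3)** If $F(x,a)=F(x,b)$ and $a\ne b$, then $\nabla_xF(x,a)\ne\nabla_xF(x,b)$.

Divergences $F$ and $L$ are *equivalent* if $F(x,a)<F(x,b)\iff L(x,a)<L(x,b)$ for all $x,a,b$.

Condition (F3) says that bisectors are regular level sets. By (F1), (F2) and elementary Morse theory, $B(x,a)$ is a closed disc when $a\neq x$. Its boundary is a level set of $F(x,\cdot)$, which we call a *sphere* about $x$. For $d\geq2$, spheres and complements of balls are connected.

**Example 1** The regular Bregman divergences $d_\phi(x,y)=\phi(x)-\phi(y)-(x-y)\cdot\nabla\phi(y)$ are divergences on the interior of the domain of $\phi$. So are the Jeffreys divergence $\sum_j(x_j-y_j)\log(x_j/y_j)$ on the positive orthant and the squared distance on a Hadamard manifold.

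A *cluster* is a nonzero measure $P=\sum_{i=1}^n w_i\delta_{x_i}$ with $w_i\ge0$.

**Definition 2** A *center rule* is a map $T$ from clusters to $\mathcal S$ with the following properties.

- **(T1)** For each $n$, $T(\sum_{i=1}^n w_i\delta_{x_i})$ is smooth in the points and weights, including where some weights vanish.
- **(T2)** $T(\delta_x)=x$, and $T(cP)=T(P)$ for $c>0$.
- **(T3)** For each $P$, the *influence function* (Hampel, 1974)
$$I_P(x)=\frac{d}{dt}T(P+t\delta_x)\Big|_{t=0}$$
vanishes at no more than one point $x$.

We write $\psi(x,y)=I_{\delta_y}(x)$. Thus $\psi(x,y)=0$ exactly when $x=y$. Note also that $I_{cP}=I_P/c$.

**Example 2** The arithmetic mean is a center rule, with $\psi(x,y)=x-y$. So is the mean taken in any global chart with convex image, such as the geometric or log-Euclidean mean. Further examples are the Karcher mean on a Hadamard manifold and the average of the coordinatewise arithmetic and geometric means.

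> **Algorithm 1** Iterative Relocation
>
> **Input:** points $x_1,\dots,x_n$, weights $w_i>0$, centers $y_1,\dots,y_k$.
>
> **Repeat:**
> 1. *Assignment.* Put each $x_i$ in a cluster $h$ minimizing $F(x_i,y_h)$. Discard empty clusters.
> 2. *Re-estimation.* Set $y_h\leftarrow T\big(\sum_{i\text{ in cluster }h}w_i\delta_{x_i}\big)$.

A run *terminates* if its centers are eventually constant. A *strict cycle* is a run without ties or empty clusters whose sequence of partitions is periodic and not constant. Strict cycles survive small perturbations of the input. We can therefore make the weights rational, scale them to integers, and split each point into distinct nearby points of weight one. So one strict cycle yields an open set of unweighted inputs that cycle.

**Lemma 1** *Locally uniformly in $y$, as $\xi\to0$,*
$$F(y+\xi,y)=\tfrac12\xi\cdot H(y)\xi+O(|\xi|^3),\qquad \nabla F(y+\xi,y)=-H(y)\xi+O(|\xi|^2),$$
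$$\psi(y+\xi,y)=\xi+O(|\xi|^2).$$

**Proof** The first two expansions follow from Taylor's theorem, since $F\ge0$ vanishes on the diagonal. Let $J(t)$ be the derivative of $x\mapsto T((1-t)\delta_y+t\delta_x)$ at $x=y$. The chain rule applied to $T((1-s-t)\delta_y+s\delta_x+t\delta_{x'})$ along $x=x'$ gives $J(s+t)=J(s)+J(t)$. Since $J(1)$ is the identity, $J(t)=t\,\mathrm{Id}$. Differentiating at $t=0$ gives the third expansion. ■

## 3. Termination and Loss Minimization

For a function $L$ and a cluster $P=\sum w_i\delta_{x_i}$, write $L_P(y)=\sum w_iL(x_i,y)$.

**Theorem 1** *Let $d\ge2$, let $F$ be a divergence, and let $T$ be a center rule. The following are equivalent.*

*(a) Algorithm 1 terminates for every input and every resolution of ties.*

*(b) Algorithm 1 has no strict cycle.*

*(c) There is a divergence $L$ equivalent to $F$ such that, for every cluster $P$, the center $T(P)$ is the unique minimizer of $L_P$.*

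*The divergence $L$ in (c) is unique up to a positive constant factor.*

Clearly (a) implies (b). Suppose that (c) holds. Assignment does not increase $\sum_iw_iL(x_i,y_{h(i)})$, where $h(i)$ is the cluster of $x_i$. Re-estimation strictly decreases this sum whenever a center moves. After re-estimation the sum is determined by the partition, so it takes finitely many values. This proves (a).

For uniqueness, differentiate the first-order condition for the cluster $\delta_y+t\delta_x$ at $t=0$. This gives
$$\nabla L(x,y)=-G(y)\psi(x,y),\tag{1}$$
where $G(y)$ is the Hessian of $L(y,\cdot)$ at $y$. If $L'$ also satisfies (c), its gradients are parallel to those of $L$. By (1) and Lemma 1, $G'(y)\xi$ is parallel to $G(y)\xi$ for every $\xi$. Hence $\nabla L'(x,y)=c(y)\nabla L(x,y)$ for a positive function $c$. Taking the curl shows that $\nabla c(y)$ is parallel to $\nabla L(x,y)$ for every $x$, so $c$ is constant.

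It remains to prove that (b) implies (c). The idea is that the absence of cycles forces a reciprocity law: in suitable units, the effect of $x$ on the distance from $x'$ to the center equals the effect of $x'$ on the distance from $x$. These units define $L$.

## 4. Constructing Cycles

In this section we convert failures of reciprocity into strict cycles.

### 4.1 The Response Matrix

A *test configuration* consists of:

- distinct centers $y_h$;
- clusters $P_h$, called *anchors*, such that $T(P_h)=y_h$ and $y_h$ is the unique nearest center of every point of $P_h$;
- finitely many points $x_i$, called *probes*, each with exactly two nearest centers.

Orient each probe from one of its nearest centers to the other. Set $\sigma_{ih}=-1$ at the first, $\sigma_{ih}=1$ at the second, and $\sigma_{ih}=0$ elsewhere. The *margin* of probe $i$ is $-\sum_h\sigma_{ih}F(x_i,y_h)$. It becomes positive if the centers move so that the probe prefers the second one. To first order, transferring mass at $x_j$ along its orientation changes margin $i$ at the rate
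$$A_{ij}=-\sum_h\sigma_{ih}\sigma_{jh}\,\nabla F(x_i,y_h)\cdot I_{P_h}(x_j).\tag{2}$$

**Proposition 1** *If $DA$ has an eigenvalue outside $[0,\infty)$ for some positive diagonal matrix $D$, then Algorithm 1 has a strict cycle.*

**Proof** Let there be $n$ probes. After scaling $D$ and conjugating if necessary, $DA\xi=e^{\mathrm i\theta}\xi$ with $\xi\ne0$ and $0<\theta\le\pi$. By Dirichlet's approximation theorem, there are coprime integers $r,\ell$ with $\ell\ge2$ such that $\theta'=2\pi r/\ell$ satisfies $|\theta-\theta'|<\pi/(2n\ell)$.

Multiply $\xi$ by a unit complex number so that, for each $\xi_i\ne0$, the closed interval between $\arg\xi_i+\theta$ and $\arg\xi_i+\theta'$ avoids $(\pi/\ell)\mathbb Z$. This excludes fewer than half of all phases. Define the $\ell$-periodic sequences
$$s(t)=\operatorname{Re}(e^{\mathrm i\theta't}\xi),\qquad m(t)=As(t).$$
Then
$$s_i(t+1)=|\xi_i|\cos(\theta't+\arg\xi_i+\theta'),\qquad D_{ii}m_i(t)=|\xi_i|\cos(\theta't+\arg\xi_i+\theta).$$
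Two of the numbers $\cos(\theta't+\beta)$, for $t$ modulo $\ell$, can coincide only when $\beta\in(\pi/\ell)\mathbb Z$. So if $\xi_i\ne0$, the sequences $s_i(t+1)$ and $m_i(t)$ put the residues in the same strict order. Write this increasing order, which depends on $i$, as $t_0,\dots,t_{\ell-1}$.

The data set consists of the anchors and, for each $i$ with $\xi_i\neq0$ and each $1\le j<\ell$, a point $x_{ij}=x_i+\varepsilon\eta_{ij}$ of weight
$$\varepsilon\big(s_i(t_j+1)-s_i(t_{j-1}+1)\big)>0.$$
The vectors $\eta_{ij}$ are chosen below. Fix thresholds $\tau_{ij}\in(m_i(t_{j-1}),m_i(t_j))$. Define a partition $\Pi(t+1)$ as follows. Each anchor stays in its own cluster. The point $x_{ij}$ joins the second cluster of probe $i$ if $m_i(t)>\tau_{ij}$, and the first cluster otherwise.

In $\Pi(t)$, the points of probe $i$ give mass $\varepsilon(s_i(t)-\min s_i)$ to its second cluster and $\varepsilon(\max s_i-s_i(t))$ to its first. By (T1), the centers of $\Pi(t)$ are
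$$y_h(t)=y_h+\varepsilon\Big(c_h+\sum_i\sigma_{ih}s_i(t)I_{P_h}(x_i)\Big)+O(\varepsilon^2),$$
where $c_h$ depends on neither $t$ nor the $\eta_{ij}$. At these centers the margin of $x_{ij}$ is
$$\varepsilon\big(m_i(t)+c_i'+\nu_i\cdot\eta_{ij}\big)+O(\varepsilon^2).$$
Here $c'_i$ is another such constant, and $\nu_i=-\sum_h\sigma_{ih}\nabla_xF(x_i,y_h)$ is nonzero by (F3). Choose $\eta_{ij}$ so that $c'_i+\nu_i\cdot\eta_{ij}=-\tau_{ij}$. For small $\varepsilon$, assignment to the centers $y_h(t)$ produces $\Pi(t+1)$ without ties. These partitions are periodic and not constant. ■

**From here to the end of Section 5, assume $d\geq2$ and condition (b).** Applying Proposition 1 to one probe and to two probes gives
$$A_{ii}\ge0,\qquad\text{and}\qquad A_{ij}A_{ji}\ge0\ \text{ whenever }A_{jj}>0.\tag{3}$$
Indeed, if the second statement failed, a suitable $D$ would make the discriminant $(D_{ii}A_{ii}-D_{jj}A_{jj})^2+4D_{ii}D_{jj}A_{ij}A_{ji}$ negative.

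### 4.2 The Direction of Influence

**Proposition 2** *There is a smooth positive function $\kappa$, defined for $x\ne y$, such that*
$$H(y)\psi(x,y)=-\kappa(x,y)\nabla F(x,y).\tag{4}$$
*Moreover, there is a smooth one-form $\zeta$ on $\mathcal S$ such that, locally uniformly,*
$$\kappa(y+\xi,y)=1+\zeta_y(\xi)+O(|\xi|^2).\tag{5}$$

**Proof** Choose $b\ne y$ on the sphere about $x$ through $y$. Let $e$ satisfy $e\cdot\nabla F(x,y)>0$, and put $b'=y+\varepsilon e$. By Lemma 1, there is a point $x'=y+\varepsilon e/2+o(\varepsilon)$ tied between $y$ and $b'$.

For small $\varepsilon$, the anchors $\delta_y,\delta_b,\delta_{b'}$ and the probes $x,x'$ form a test configuration. Orient both probes toward $y$. Lemma 1 gives $A_{22}>0$ and
$$A_{12}=-\tfrac\varepsilon2\, e\cdot\nabla F(x,y)+o(\varepsilon),\qquad A_{21}=\tfrac\varepsilon2\,e\cdot H(y)\psi(x,y)+o(\varepsilon).$$
By (3), $e\cdot H\psi\le0$ whenever $e\cdot\nabla F>0$. This proves (4) with $\kappa\ge0$, and $\kappa\ne0$ because $\psi\ne0$.

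Next, expand the parallel vectors $\psi$ and $-H^{-1}\nabla F$ at $(y+\xi,y)$ as $\xi+Q'(\xi)+O(|\xi|^3)$ and $\xi+Q''(\xi)+O(|\xi|^3)$, with $Q',Q''$ quadratic. Then $Q=Q'-Q''$ satisfies $\xi_iQ_j=\xi_jQ_i$ for all $i,j$. Since $d\geq2$, polynomial divisibility gives $Q(\xi)=\zeta_y(\xi)\xi$, where $\zeta_y$ is linear and depends smoothly on $y$. This yields (5). ■

Define the symmetric expression $\langle x,x'\rangle_y=\nabla F(x,y)\cdot H(y)^{-1}\nabla F(x',y)$. By (4),
$$\nabla F(x,y)\cdot\psi(x',y)=-\kappa(x',y)\langle x,x'\rangle_y.\tag{6}$$

### 4.3 Rings of Clusters

To compare the sizes of influences, we let two probes interact both directly and through a chain of other clusters.

A *ring* is a test configuration with centers $y_0,\dots,y_m$ and probes $x_0,\dots,x_m$, where $m\ge1$. Probe $x_j$ is oriented from $y_j$ to $y_{j+1}$, with $y_{m+1}=y_0$. The anchor at $y_0$ is a cluster $Q$, and the other anchors are the masses $\delta_{y_j}$. Put
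$$p=\nabla F(x_0,y_0)\cdot I_Q(x_m),\qquad q=\nabla F(x_m,y_0)\cdot I_Q(x_0),\qquad \Gamma=\prod_{j=1}^m\big(-\langle x_{j-1},x_j\rangle_{y_j}\big).$$

**Proposition 3** *If $p\Gamma<0$, then*
$$p\,\kappa(x_0,y_1)\prod_{j=1}^{m-1}\frac{\kappa(x_j,y_{j+1})}{\kappa(x_j,y_j)}=q\,\kappa(x_m,y_m).\tag{7}$$

**Proof** Let $c=\Gamma\prod_{j=1}^m\kappa(x_j,y_j)$ and $c'=\Gamma\prod_{j=1}^m\kappa(x_{j-1},y_j)$. It suffices to prove that
$$(\tau p+c)(\tau q+c')\ge0\quad\text{for all }\tau>0.\tag{8}$$
Indeed, the first factor changes sign at $\tau=-c/p>0$. The second must then vanish there, so $pc'=qc$, which is (7).

Replace $Q$ by $\alpha Q$ with $\alpha>0$. By (2) and (6), the centers $y_1,\dots,y_m$ contribute to $A$ a tridiagonal matrix with positive diagonal. The product of its superdiagonal entries is $c$, and the product of its subdiagonal entries is $c'$. The center $y_0$ adds $p/\alpha$ to $A_{0m}$ and $q/\alpha$ to $A_{m0}$. It also adds multiples of $1/\alpha$ to $A_{00}$ and $A_{mm}$. These are nonnegative, because (3) holds for every $\alpha$. For $m=1$, inequality (8) is now (3) with $\alpha=1/\tau$.

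Let $m\ge2$, and suppose that (8) fails at some $\tau$. For small $\rho>0$, take
$$1/\alpha=\tau\rho^{m-1},\qquad D^{-1}=\operatorname{diag}(\lambda_0,\rho^{-1},\dots,\rho^{-1},\lambda_m),$$
with $\lambda_0,\lambda_m$ chosen below. For $\mu$ near $1$, eliminate the indices $1,\dots,m-1$ from $\mu D^{-1}-A$. The Schur complement has the form
$$\begin{pmatrix}\mu\lambda_0-s_0(\mu)&-e(\mu)\\-\tilde e(\mu)&\mu\lambda_m-s_m(\mu)\end{pmatrix}.$$
Expand the inverse of the eliminated tridiagonal block as a Neumann series. This gives $s_i(\mu)=A_{ii}+O(\rho)$ and $ds_i/d\mu=O(\rho)$, together with
$$e=\rho^{m-1}\big(\tau p+c\mu^{1-m}+O(\rho)\big),\qquad \tilde e=\rho^{m-1}\big(\tau q+c'\mu^{1-m}+O(\rho)\big).$$

Set $\lambda_i=s_i(1)>0$. There is a fixed real interval around $1$ on which, for small $\rho$, both diagonal entries have the sign of $\mu-1$ and $e\tilde e<0$. The determinant is positive there, so $DA$ has no eigenvalue in that interval.

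As $\rho\to0$, however, $DA$ tends to a matrix whose middle rows vanish and whose block on the indices $0,m$ is the identity. So $DA$ has an eigenvalue tending to $1$. This eigenvalue is not real, contradicting Proposition 1. ■

The next lemma supplies rings along any arc, with either sign of $\Gamma$.

**Lemma 2** *Let $\gamma:[0,1]\to\mathcal S$ be a smooth embedded arc, and put $u_j=\gamma(j/N)$. For large $N$ there are points $v_0,\dots,v_{N-1}$ such that:*

*(i) $v_j=u_j+O(1/N)$, and the nearest points to $v_j$ among $u_0,\dots,u_N$ are exactly $u_j$ and $u_{j+1}$;*

*(ii) $\prod_{j=1}^{N-1}\langle v_{j-1},v_j\rangle_{u_j}$ is nonzero and has whichever sign we prescribe;*

*(iii) $N(v_0-u_0)\to\gamma'(0)/2$ and $N(v_{N-1}-u_N)\to-\gamma'(1)/2$;*

*(iv) $\prod_{j=0}^{N-1}\kappa(v_j,u_{j+1})/\kappa(v_j,u_j)\to\exp(-\int_\gamma\zeta)$.*

**Proof** Near $u_j$, use affine coordinates in which $H(u_j)$ is a multiple of the identity, $u_j=0$ and $u_{j+1}=e_1$. As $N\to\infty$, we have $u_{j+l}\to le_1$ for each fixed $l$. By Lemma 1, a multiple of $F$ tends to the squared Euclidean distance on bounded sets, and a positive multiple of $\langle x,x'\rangle_y$ tends to $(x-y)\cdot(x'-y)$. These limits are uniform in $j$.

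By the intermediate value theorem, we can choose $v_j=\frac12e_1+o(1)$ tied between $u_j$ and $u_{j+1}$. The arc is embedded and $F(x,y)\geq c|x-y|^2$ on compact sets, so only the $u_{j+l}$ with bounded $|l|$ can compete with these two. The Euclidean limit excludes them. This gives (i) and (iii).

Each factor in (ii) is now negative, with rescaled limit $-\frac14$. To reverse the sign of the product, take one $j$ near $N/2$, and replace $v_{j-1}$ and $v_j$ by tied points near $-\frac12e_1+e_2$ and $\frac12e_1+e_2$. Property (i) persists. The factor at $u_j$ now has limit $\frac34$, while the two adjacent factors keep the limit $-\frac14$.

In both cases, (5) shows that the logarithm of the $j$th factor in (iv) is $-\zeta_{u_j}(u_{j+1}-u_j)+O(N^{-2})$. Summing proves (iv). ■

## 5. Recovering the Loss

We first build $L$ using one-point anchors. We then show that it governs the center of every cluster.

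### 5.1 Construction

**Proposition 4** *We have $\zeta=df$ for a smooth function $f$, and $y\mapsto e^{f(y)}\kappa(x,y)$ is constant on each sphere about $x$.*

**Proof** Let $a\neq b$ lie on a sphere about $x$. Let $\gamma$ be an embedded arc from $b$ to $a$ that is transversal to the sphere at its ends and otherwise lies outside $B(x,a)$. Using Lemma 2, form the ring with $m=N$ and
$$y_0=a,\quad Q=\delta_a,\quad x_0=x,\qquad y_j=u_{j-1},\quad x_j=v_{j-1}\quad(1\le j\le N).$$
By transversality and (iii), $\langle x,v_0\rangle_b$ and $\langle x,v_{N-1}\rangle_a$ are nonzero. By (ii) we can arrange that $p\Gamma<0$. Equation (6) gives $p/q=\kappa(v_{N-1},a)/\kappa(x,a)$. Letting $N\to\infty$ in (7), we obtain
$$\kappa(x,b)\exp\Big(-\int_\gamma\zeta\Big)=\kappa(x,a).\tag{9}$$

In particular, small variations of the interior of $\gamma$ leave $\int_\gamma\zeta$ unchanged. So $d\zeta(\gamma',\cdot)=0$ along $\gamma$. Such arcs pass through any given point in any given direction, as one sees by taking a small ball that misses the point. Hence $d\zeta=0$, and $\zeta=df$ on $\mathbb R^d$. Equation (9) is then the second assertion. ■

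The smooth one-form $-e^{f(y)}H(y)\psi(x,y)\cdot dy$ equals $e^f\kappa\,\nabla F(x,y)\cdot dy$ away from $y=x$. By Proposition 4, the factor $e^f\kappa$ is a positive function of $x$ and $F(x,y)$, so the form is closed. Define
$$L(x,y)=-\int_x^ye^{f(u)}H(u)\psi(x,u)\cdot du.$$
Then $L$ is smooth and
$$\nabla L=-e^fH\psi=e^f\kappa\,\nabla F.\tag{10}$$
Thus $L(x,y)=g(x,F(x,y))$, where $\partial_rg(x,r)>0$ for $r>0$. The Hessian of $L$ on the diagonal is $e^fH$. It follows that $L$ is a divergence equivalent to $F$.

### 5.2 Reciprocity for Arbitrary Clusters

Fix $a\in\mathcal S$ and a closed Euclidean ball $E$ with $a$ in its interior. Define the bounded open set
$$\mathcal C=\Big\{x\in\operatorname{int}E:\ F(x,a)<\min_{b\in\partial E}F(x,b)\Big\}.$$
It contains $a$. By (F2), it contains any prescribed finite set once $E$ is large enough. We need two further facts.

First, since balls are discs, $B(x,a)\subset\operatorname{int}E$ for $x\in\mathcal C$. A point $z\in\partial\mathcal C$ lies in $\operatorname{int}E$ and satisfies $F(z,a)=\min_{\partial E}F(z,\cdot)$. So $B(z,a)$ lies in $E$ and touches $\partial E$. At each *contact point* $b$, the gradient $\nabla F(z,b)$ is a positive multiple of the outward normal of $E$.

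Second, the vectors $g_z=\nabla L(z,a)$, for $z\in\partial\mathcal C$, point in every direction. Indeed, by (10) and Lemma 1, the map $z\mapsto g_z$ has a single zero, at $a$, and this zero is nondegenerate. Its degree on $\mathcal C$ is therefore $\pm1$. If a direction $e$ were missed on $\partial\mathcal C$, the linear homotopy to the constant map $-e$ would give degree zero.

**Proposition 5** *Let $Q$ be supported in $\mathcal C$, with $T(Q)=a$. Then there is a matrix $K$ such that*
$$I_Q(z)=Kg_z\quad\text{for all }z\in\partial\mathcal C.\tag{11}$$

**Proof** Write $I_z=I_Q(z)$. We first show that, for $z,z'\in\partial\mathcal C$,
$$g_z\cdot I_{z'}>0\quad\Longrightarrow\quad g_z\cdot I_{z'}=g_{z'}\cdot I_z.\tag{12}$$
We use a ring with anchor $Q$ at $y_0=a$ and with end probes $x_0=z$ and $x_m=z'$. The hypothesis of (12) says that $p>0$.

Suppose that $z$ and $z'$ have a common contact point $b$. Take $m=1$ and $y_1=b$. Their gradients at $b$ point in the same direction, so $\Gamma<0$. Then (7) gives $p\,\kappa(z,b)=q\,\kappa(z',b)$, and we set $b'=b$.

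Otherwise, choose contact points $b$ of $z$ and $b'$ of $z'$. Join $b$ to $b'$ by an embedded arc that is transversal to $\partial E$ at its ends and otherwise lies outside $E$. Use the points $u_0,\dots,u_N$ of Lemma 2 as $y_1,\dots,y_m$, and $v_0,\dots,v_{N-1}$ as $x_1,\dots,x_{m-1}$. By the first fact above, this is a ring for large $N$. By (ii) and (iii) we can arrange that $\Gamma<0$. Now let $N\to\infty$ in (7).

In both cases we obtain $e^{f(b)}\kappa(z,b)\,p=e^{f(b')}\kappa(z',b')\,q$. By Proposition 4, we may replace $b$ and $b'$ by $a$ in this identity. With (10), this proves (12).

We now deduce linearity. For $I_{z'}\ne0$, let $\mathcal Z(z')=\{z\in\partial\mathcal C:g_z\cdot I_{z'}>0\}$. Suppose that $\sum c_ig_{z_i}=0$ with all $z_i\in\mathcal Z(z')$. By (12), the open cone $\{g:g\cdot I_{z_i}>0\text{ for all }i\}$ contains $g_{z'}$. So the vectors $g_{z''}$ in this cone, with $z''\in\partial\mathcal C$, span $\mathbb R^d$. For each of them, (12) gives
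$$g_{z''}\cdot\sum c_iI_{z_i}=\sum c_i\,g_{z_i}\cdot I_{z''}=0.$$
Hence $\sum c_iI_{z_i}=0$. This shows that $I_z$ is a linear function of $g_z$ on $\mathcal Z(z')$.

The directions of $g_z$ on $\mathcal Z(z')$ fill an open hemisphere, and overlapping hemispheres carry the same linear map. Every $z$ with $I_z\ne0$ belongs to some $\mathcal Z(z')$: choose $z'$ with $g_{z'}\cdot I_z>0$ and apply (12). By (T3), the hemispheres therefore miss at most one direction. Their union is connected because $d\ge2$. So a single matrix $K$ satisfies (11) wherever $I_z\ne0$.

Finally, suppose that $I_{z_0}=0$ for some $z_0\in\partial\mathcal C$. Then $K$ is invertible, since two opposite null directions would produce a second zero of $I$. Hence some $z'\ne z_0$ has $g_{z_0}\cdot I_{z'}>0$, contradicting (12). ■

Whenever (11) holds, for any cluster $Q$, the matrix $K$ is invertible. Otherwise two opposite null directions would again violate (T3).

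### 5.3 Centers Minimize the Loss

Proposition 5 controls the influence of points on the boundary of a cell. Points deep inside a cluster cannot serve as probes, so their influence is not tested directly. To reach them, we surround the cluster with a heavy, balanced set of boundary points.

Choose $z_1,\dots,z_{2d}\in\partial\mathcal C$ whose vectors $g_{z_j}$ point along the positive and negative coordinate axes. Let $Vw=\sum_j w_jg_{z_j}$, and choose $\omega\in\ker V$ with all entries positive. Put $Z=\sum_j\omega_j\delta_{z_j}$.

**Lemma 3** *If $P$ is supported in $\mathcal C$ and $T(P)=a$, then $T(P+tZ)=a$ for all $t\ge0$.*

**Proof** Let $Q_w=P+\sum_j w_j\delta_{z_j}$ and $\Phi(w)=T(Q_w)$. Call $w\ge0$ *good* if $\Phi(w)=a$ and $Q_w$ satisfies (11) for some $K$. The good set is closed, and it contains $0$ by Proposition 5. At a good point, $\Phi'(w)=KV$ is surjective, with kernel $\ker V$.

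Conversely, suppose that $w$ has positive entries, that $\Phi(w)=a$, and that $\Phi'(w)$ is surjective. Move the $z_j$ slightly into $\mathcal C$. By the implicit function theorem, a small change of their weights restores the center $a$. Proposition 5 applies to the resulting cluster, and passing to the limit shows that $w$ is good.

Now let $t_0\omega$ be good. If $t_0=0$, extend $\Phi$ smoothly to a neighborhood of $0$. The implicit function theorem gives a curve $w(t)=t\omega+\xi(t)$ on which $\Phi=a$, with $\xi(t)\perp\ker V$ and $\xi(t_0)=\xi'(t_0)=0$. For $t$ slightly above $t_0$, the vector $w(t)$ has positive entries and $\Phi'(w(t))$ is surjective, so $w(t)$ is good. Differentiating $\Phi(w(t))=a$ then gives $V\xi'(t)=0$, so $\xi(t)=0$.

The set of $t\geq 0$ for which $t\omega$ is good is thus closed, contains $0$, and extends to the right of each of its points. It is therefore $[0,\infty)$. ■

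**Proof of Theorem 1, (b) ⇒ (c)** Let $P=\sum w_i\delta_{x_i}$ be any cluster, and let $a=T(P)$. Choose $E$ so large that $\mathcal C$ contains all the $x_i$. By Lemma 3 and (T2), $T(Z+\varepsilon P)=a$ for all $\varepsilon>0$. Differentiating at $\varepsilon=0$ gives
$$\sum_iw_iI_Z(x_i)=0.\tag{13}$$
With the same $Z$, this identity holds for every cluster supported in $\mathcal C$ with center $a$.

For $x\in\mathcal C$, the implicit function theorem gives $a_\varepsilon=a-\varepsilon\psi(x,a)+O(\varepsilon^2)$ such that $T(\delta_{a_\varepsilon}+\varepsilon\delta_x)=a$. For this cluster, (13) reads $I_Z(a_\varepsilon)+\varepsilon I_Z(x)=0$. Differentiating in $\varepsilon$ gives
$$I_Z(x)=M\psi(x,a)\qquad(x\in\mathcal C),$$
where $M$ is the derivative of $I_Z$ at $a$. The values $\psi(x,a)$ fill a neighborhood of $0$, so (T3) forces $M$ to be invertible. Thus (13) becomes $\sum w_i\psi(x_i,a)=0$. By (10),
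$$\nabla L_P(T(P))=0\quad\text{for every cluster }P.\tag{14}$$

Apply (14) to $P+t\delta_x$ and differentiate at $t=0$:
$$\nabla^2L_P(T(P))\,I_P(x)=-\nabla L(x,T(P)).$$
The right-hand sides span $\mathbb R^d$, so $T(P)$ is always a nondegenerate critical point of $L_P$.

Let $c$ be any critical point of $L_P$, and put $P_t=(1-t)\delta_c+tP$. Then $c$ is critical for every $L_{P_t}$. The set of $t\in[0,1]$ with $T(P_t)=c$ is closed and contains $0$. It is also open, by (14) and local uniqueness in the implicit function theorem. Hence $c=T(P)$.

Finally, $L_P(y)>L_P(a)$ outside the compact set $\bigcup_iB(x_i,a)$. So $L_P$ attains its minimum, necessarily at its only critical point $T(P)$. ■

## 6. Consequences

### 6.1 Bregman Clustering

**Corollary 1** *Let $\mathcal S\subseteq\mathbb R^d$ be open and convex, with $d\ge2$, and let $T$ be the arithmetic mean. Algorithm 1 always terminates if and only if $F$ ranks centers as some Bregman divergence does.*

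**Proof** Sufficiency is the convergence argument of Banerjee, Merugu, Dhillon and Ghosh (2005). For necessity, (1) gives $\nabla L(x,y)=-G(y)(x-y)$, which is affine in $x$. Fix $y_0$ and put $\phi(x)=L(x,y_0)$. Then $L(x,y)=\phi(x)-\ell_y(x)$ with $\ell_y$ affine. Since $\ell_y\le\phi$ with equality exactly at $y$, the function $\phi$ is strictly convex and $\ell_y$ is its tangent at $y$. Hence $L=d_\phi$. ■

### 6.2 Examples

**Example 3 (A center rule that works with no divergence)** On the positive orthant of $\mathbb R^d$, $d\geq2$, let $T=(m+g)/2$, where $m$ and $g$ are the coordinatewise arithmetic and geometric means. This is an unnormalized form of an approximation to the Jeffreys centroid (Veldhuis, 2002).

Condition (c) implies that adding mass at $T(P)$ does not move the center, so that $I_P(T(P))=0$. Here, for $P$ of total mass one, each coordinate satisfies
$$2I_P(T(P))=g\,(\log(1+u)-u),\qquad u=\frac{m-g}{2g}.$$
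This is negative whenever $m\ne g$. So the rule has strict cycles with *every* divergence.

**Example 4 (Covariance matrices)** Let $F$ be the squared distance on a Hadamard manifold of dimension at least two, and let $T$ be the mean in a global chart with convex image. If there is no strict cycle, (4) says that the geodesic from $y$ to $x$ starts in the direction $x-y$. Straight segments of the chart are then geodesics, up to parametrization. By Beltrami's theorem, a metric with such a chart has constant curvature.

The affine-invariant metric on positive definite $n\times n$ matrices, $n\ge2$, does not have constant curvature. Assignment by this metric therefore has strict cycles with both the arithmetic mean and the log-Euclidean mean.

### 6.3 Soft Clustering

The soft version of Algorithm 1 uses responsibilities $p(h|x)\propto\pi_he^{-\beta F(x,y_h)}$. It sets $y_h=T(\sum_iw_ip(h|x_i)\delta_{x_i})$ and takes $\pi_h$ proportional to the mass of this cluster.

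**Corollary 2** *If $d\geq 2$ and (c) fails, there is an input on which the soft algorithm fails to converge for all sufficiently large $\beta$.*

**Proof** Take a strict cycle. Around its distinct states $(y(t),\pi(t))$, choose disjoint small compact neighborhoods. As $\beta\to\infty$, the soft update converges uniformly on each neighborhood to the next state. For large $\beta$ it therefore maps each neighborhood into the next. ■

### 6.4 Dimension One

**Proposition 6** *On $\mathbb R$, the divergence $F(x,y)=e^{y-x}-(y-x)-1$ and the arithmetic mean satisfy (b) but not (c).*

The proof is in Appendix A.

## 7. Related Work

The closest earlier result is the exhaustiveness theorem of Banerjee, Guo and Wang (2005), used by Banerjee, Merugu, Dhillon and Ghosh (2005) and going back in substance to Savage (1971). It assumes that the mean minimizes a given loss and identifies that loss. Heskes (2025) characterizes Bregman divergences, up to a change of variables, by their bias-variance decomposition. Convergence theorems for more general centers (Selim and Ismail, 1984; Modha and Spangler, 2003; Teboulle, 2007) likewise start from an objective. The implication (c) ⇒ (a) is their argument. To our knowledge, the converse for a general center rule is new.

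A statistic that minimizes an expected loss is called elicitable (Osband, 1985; Gneiting, 2011). Equation (1) is an instance of Osband's principle, and the last step of Example 3 is his convex level set test. Theorem 1 derives elicitability from the behavior of an algorithm.

Game theory has results in a similar spirit. Monderer and Shapley (1996) relate termination of improvement dynamics to generalized ordinal potentials, which may depend arbitrarily on the instance. Gopalakrishnan, Marden and Wierman (2014) show that cost sharing rules guaranteeing pure equilibria must produce potential games. Our loss is additive over points and is the same for all data sets.

Several tools are adapted from other settings. The probes of Section 4.1 behave as a threshold network, where the stabilizing role of symmetric interactions is classical (Hopfield, 1982). Identity (7) is an analogue of Kolmogorov's cycle criterion for reversibility (see Kelly, 1979). Appendix A uses a discrete form of the sign-change argument for tridiagonal monotone systems (Smillie, 1984).

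## 8. Concluding Remarks

For the schemes of Section 2 in dimension at least two, a termination proof based on a lexicographic or data-dependent potential cannot certify any algorithm that an additive loss does not already certify. Equation (4) gives a quick necessary test, since it involves only the influence of one point on a one-point cluster.

Some regularity is needed. Consider Euclidean assignment with the center of the smallest enclosing ball. This scheme terminates, because the list of distances, sorted in decreasing order, falls lexicographically whenever a center moves. The rule ignores the sizes of the weights, so it violates both (T1) and (c).

Theorem 1 does not cover medians, polyhedral norms, compact data spaces, or centers that live in a different space from the data. Our proof also gives no uniform bound on the number of clusters in a cycle. We leave these questions open.

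## Appendix A. Proof of Proposition 6

For $a<b$, a point $x$ prefers $a$ exactly when
$$x<c(a,b)=\log\frac{e^b-e^a}{b-a}.$$
The function $c$ is increasing in both arguments.

Suppose that there is a strict cycle with $k$ clusters, and extend it periodically to all integer times. The clusters are intervals of the sorted data, and their order is preserved. Let $n_h(t)$ be the number of points in the first $h$ clusters, and let $y_h(t)$ be the mean of cluster $h$. Put
$$v(2h,2t)=n_h(t),\qquad v(2h-1,2t+1)=y_h(t).$$
The columns $i=0$ and $i=2k$ are constant. In every other column, $v(i,s)$ is a fixed nondecreasing function of $v(i-1,s-1)$ and $v(i+1,s-1)$.

Mark the site $(i,s)$ with the sign of $v(i,s)-v(i,s-2)$ whenever this difference is nonzero. Each marked site has a neighbor $(i\pm1,s-1)$ with the same mark. It therefore starts an infinite backward path of that sign. Paths of opposite signs cannot meet, and by parity they cannot cross.

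By periodicity, the leftmost marked column contains arbitrarily long sequences of alternating marks. A path from one of these marks lies strictly to the right of the path from the preceding mark, at all times when both exist. At the time of the first mark, we thus obtain arbitrarily many distinct columns. This is impossible, so (b) holds.

If (c) held, the proof of Corollary 1 would make $F$ equivalent to some $d_\phi$ with $\phi''>0$. The tie point of $d_\phi$ is the mean of the density proportional to $\phi''$ on $[a,b]$. For an interval with midpoint $u$ and length $h$, this mean is
$$u+\frac{h^2}{12}(\log\phi'')'(u)+O(h^4),$$
whereas $c=u+h^2/24-h^4/2880+O(h^6)$. Hence $\phi''(u)$ is proportional to $e^{u/2}$. The mean for that density is $u+h^2/24-h^4/5760+O(h^6)$, a contradiction. ■
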